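# RANDOMIZED TERMINATION CRITERIA FOR LINEAR PROBLEMS: WHEN THE THEORETICAL STOPPING CONDITION CAN BE IMPLEMENTED

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the approximation of a continuous linear operator $S$ on the unit ball of a separable Banach space, with all continuous linear functionals admitted as information. We ask when a randomized termination criterion, reliable on the whole ball, can match the theoretical stopping condition at every element, up to constant factors in the accuracy and in the number of functionals. If $S$ has dense range and is a uniform limit of finite rank operators, this is possible exactly when the target space is isomorphic to a subspace of $L_p$, $0<p<1$. The proof rests on a result valid for every $S$. A test of the error that uses $n$ adaptively chosen exact functionals can be replaced by a test that uses one noisy random functional, at the loss of a factor $O(n)$ in accuracy. This factor is sharp. For $L_q$-approximation of smooth functions we find the order of the number of functionals needed in a test, exactly for $q<\infty$ and up to a logarithm for $q=\infty$.

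## 1. INTRODUCTION

A numerical method usually produces a sequence of approximations, and one has to decide where to cut it off. Suppose that we want $S(f)$, where $S$ is linear and $f$ lies in a ball $K$, and that the $n$th approximation is built from noisy values of $n$ linear functionals at $f$. Ideally, we would stop once the error falls below $\varepsilon$ and stays there. This is the *theoretical stopping condition* of Kacewicz and Plaskota [9]. Since the error is unknown, they replace it by the *diameter termination criterion*, which stops at the same step for all $f$. They show that the elements at which an algorithm is essentially cheaper for all small $\varepsilon$ form a set with empty interior; see also [10].

This leaves room for a large loss at a given $f$ and a given $\varepsilon$. For example, a function may be much smoother than $K$ guarantees. A deterministic criterion that is valid on $K$ cannot profit from this, as we recall in §2.

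We ask when a *randomized* criterion can match the theoretical condition at every element. The criterion may evaluate additional functionals, all of which are counted. For each $f\in K$ it may return a wrong answer only with small probability.

The answer depends on the norm in which the error is measured. Suppose that the domain of $S$ is separable, that all continuous functionals are admitted, and that $S$ has dense range and is a uniform limit of finite rank operators. Then the theoretical condition can be matched, up to constant factors in the accuracy and in the number of functionals, *if and only if the target space embeds isomorphically into $L_p$ for $0<p<1$* (Theorem 4.3).

The main step needs no assumption on $S$. Suppose that $n$ exact functionals, chosen adaptively and at random, distinguish error at most $\alpha$ from error at least $\beta$. We prove that a single noisy random functional then distinguishes error at most $\alpha$ from error at least $Cn\beta$, with an absolute constant $C$ (Theorem 4.1).

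The closest earlier result is due to Andoni, Krauthgamer, and Razenshteyn [2]. They show that a finite-dimensional norm whose distances can be estimated within a factor $\kappa$ from sketches of $n$ *bits* embeds into $\ell_p$, $p<1$, with distortion $O(\kappa n)$. A bound on the number of real functionals gives no bound on the number of bits. The values are exact, and both the next functional and the final decision may depend on them discontinuously. We obtain the same distortion in this model by a different argument, based on a Poisson mixture of Gaussian measures. The idea of adding up many accepted elements with random signs appears in [2]. For the use of Gaussian measures against adaptive information, see [6] and [16].

On the constructive side we use known tools. Gaussian error estimators for Hilbert norms are well established, see e.g. [15], and stable estimators for $\ell_p$-norms are due to Indyk [8]. The connection between adaptation and testing is familiar from confidence sets [13]. The computation of $L_q$-norms from function values was studied by Heinrich [7].

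The paper is organized as follows. In §2 we define reliable methods and tests. In §3 we turn a test into a termination criterion and bound its cost. In §4 we prove the converse results and the characterization. We then treat the approximation of $C^r$ functions of $s$ variables in $L_q$. Here a test needs one functional for $q\le2$, and order $\varepsilon^{-s(q-2)/(rq+s)}$ functionals for $2<q<\infty$. In the uniform norm it needs, up to a logarithm, as many as the diameter criterion.

Our lower bounds hold for any class of functionals, but the upper bounds use arbitrary continuous ones. The characterization concerns the number of functionals. For costs that depend on the precision we give an upper bound.

## 2. PRELIMINARIES

Let $S\ne0$ be a continuous linear operator from a separable real Banach space $F$ to a normed space $G$, and let $K$ be the closed unit ball of $F$.

As in [9], *information* is a sequence $N=[L_1,L_2,\dots]$ of functionals of norm at most one. Given a *precision sequence* $\bar\Delta=[\Delta_1,\Delta_2,\dots]$, we observe numbers $z_i$ with $|z_i-L_if|\le\Delta_i$. An *algorithm* $\phi$ is a sequence of Borel maps $\phi_n:\mathbb R^n\to G$, $n\ge0$. Its $n$th error is
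$$e_n(f)=\sup\{\|Sf-\phi_n(z_1,\dots,z_n)\|:\ |z_i-L_if|\le\Delta_i,\ i\le n\}.$$
The theoretical condition stops at the step
$$n(\phi,N,\bar\Delta,f)(\varepsilon)=\min\{n\ge0:\ e_j(f)\le\varepsilon\ \text{ for all } j\ge n\}.\tag{2.1}$$
If a value of precision $\Delta$ costs $c(\Delta)\ge0$, the total cost up to this step is denoted by $\mathbb C(\phi,N,\bar\Delta,f)(\varepsilon)$. The diameter criterion waits instead until
$$d_n=2\sup\{\|Sh\|:\ h\in K,\ |L_ih|\le\Delta_i,\ i\le n\}$$
is at most a constant multiple of $\varepsilon$.

By a *method* we mean a procedure that chooses functionals and precisions successively, using earlier data and random draws, and that may stop and return an element of $G$. All choices are measurable. For a functional $L$ this means that $Lh$ is measurable for every $h$. The noise may depend on $f$ and on all draws made so far, but not on future draws. A method is *$(\varepsilon,\delta)$-reliable* if, for every $f\in K$ and every such noise, the probability that it stops with error greater than $\varepsilon$ is at most $\delta$.

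Randomization is essential here. Suppose that a deterministic reliable method stops at some $f$ with $\|f\|\le1/2$, having received the values $z_i=L_if$, $i\le n$. If $h\in K$ and $|L_ih|\le\Delta_i$, then both elements $f\pm h/2$ are consistent with these data. Hence $d_n\le4\varepsilon$, so the diameter criterion is already met, up to a constant.

**Definition.** The theoretical condition is *implementable* for $S$ if there are constants $C,\kappa\ge1$ with the following property. For all $\phi,N,\bar\Delta$ and $\varepsilon>0$ there is an $(\varepsilon,0.05)$-reliable method which, for every $f\in K$ and every noise, uses at most
$$C\,\bigl(1+n(\phi,N,\bar\Delta,f)(\varepsilon/\kappa)\bigr)$$
functionals before stopping, with probability at least $0.95$. Stopping is not required when this bound is infinite.

Let $0<\alpha<\beta$. An *$(\alpha,\beta)$-test* evaluates $n$ functionals at $h\in K$ exactly, choosing them adaptively and at random, and then accepts or rejects. It must accept with probability at least $0.9$ if $\|Sh\|\le\alpha$, and reject with probability at least $0.9$ if $\|Sh\|\ge\beta$. We write
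$$v(\alpha,\beta)=\min\{n\ge1:\ \text{there is an $(\alpha,\beta)$-test with $n$ functionals}\},$$
with $\min\emptyset=+\infty$.

A *simple $(\alpha,\beta)$-test of precision* $\Delta>0$ is one random functional $L$, $\|L\|\le1$, such that for $h\in K$
$$
\begin{aligned}
\mathbb P(|Lh|\le\Delta)&\ge0.9&&\text{if }\|Sh\|\le\alpha,\\
\mathbb P(|Lh|\ge4\Delta)&\ge0.9&&\text{if }\|Sh\|\ge\beta.
\end{aligned}\tag{2.2}
$$
It accepts when the observed value has modulus at most $2\Delta$. This works under any noise of size $\Delta$.

We say that $G$ *embeds into $L_p$ with distortion $D$* if there is a linear map $J$ from $G$ into the $L_p$ space of some measure such that $\|g\|\le\|Jg\|_p\le D\|g\|$.

For $0<p\le2$, let $\theta$ be a random variable with $\mathbb Ee^{it\theta}=e^{-|t|^p}$. A random continuous functional $W$ is *$p$-stable with scale $\rho$* if $Wh$ has the law of $\rho(h)\theta$ for every $h$. We use the following standard facts [14].

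* The law of $\theta$ has no atoms, and $\mathbb P(|\theta|>t)\le C_pt^{-p}$.
* The function $\exp(-\|\cdot\|_p^p)$ is positive definite on $L_p$.
* (LePage series, [14, Theorem 1.4.2].) Let $p<2$. Let $\Gamma_j$ be the arrival times of a unit Poisson process, let $\zeta_j$ be random signs, and let $V_j$ be identically distributed with $\mathbb E|V_1|^p<\infty$. Assume that the signs, the $V_j$, and the process are all independent. Then $\sum_j\zeta_j\Gamma_j^{-1/p}V_j$ has the law of $c_p(\mathbb E|V_1|^p)^{1/p}\theta$, where $c_p>0$.

Unspecified constants may change from line to line.

## 3. THE CONSTRUCTION OF A CRITERION AND AN UPPER BOUND

We first attach a test to an arbitrary algorithm. The error is checked at prescribed steps $n_1\le n_2\le\cdots$.

**Theorem 3.1.** *Let $0<\alpha<\varepsilon/3$, $0<\delta<1$, and $v=v(\alpha,\varepsilon/3)<\infty$. For all $\phi,N,\bar\Delta$ and $(n_k)$ there is an $(\varepsilon,\delta)$-reliable method with the following property. If $f\in K$ and $e_{n_k}(f)\le\alpha/2$, then with probability at least $1-\delta$ the method stops after at most $n_k$ values of $N$ and*
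$$C\,v\,k\log(2k/\delta)$$
*additional functionals, where $C$ is absolute. If the test is simple with precision $\Delta$, the additional values are needed only with precision $\Delta$.*

*Proof.* Fix a dense sequence in $K$. At the $k$th check, put $g=\phi_{n_k}(z_1,\dots,z_{n_k})$. Let $\sigma$ be the first member of the sequence with $\|S\sigma-g\|<\alpha$. If there is none, go on to the next check. Otherwise, apply the test $O(\log(2k/\delta))$ times, with fresh draws, to
$$h=(f-\sigma)/2\in K.$$
Each value $Lh$ is obtained from one value $Lf$. If the majority of the runs accept, stop and return $g$.

If $\|Sf-g\|\le\alpha/2$, then $\sigma$ exists and $\|Sh\|\le\alpha$. If $\|Sf-g\|>\varepsilon$ and $\sigma$ exists, then $\|Sh\|\ge(\varepsilon-\alpha)/2\ge\varepsilon/3$. In both cases Hoeffding's inequality bounds the conditional probability of a wrong majority, given the past, by $\delta/(2k^2)$. The sum of these bounds over $k$ is less than $\delta$, which proves the assertions. $\square$

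Tests will be built from stable functionals. Choose $0<a_p<b_p$ with $\mathbb P(|\theta|<a_p)\le0.01$ and $\mathbb P(|\theta|>b_p)\le0.01$, and put $\kappa_p=4b_p/a_p$. Part (ii) of the next lemma is the noisy search idea of [5].

**Lemma 3.1.** *Let $\rho_0>0$.*

(i) *Let $W$ be $p$-stable with scale $\rho$, and let $\mathbb P(\|W\|>M)\le0.05$. Suppose that, for $h\in K$, we have $\rho(h)\le\rho_0$ when $\|Sh\|\le\alpha$, and $\rho(h)\ge\kappa_p\rho_0$ when $\|Sh\|\ge\beta$. Then there is a simple $(\alpha,\beta)$-test of precision $b_p\rho_0/M$.*

(ii) *Let $W_1,\dots,W_B$ be $p$-stable with scales $\rho_1,\dots,\rho_B$. Then $25B$ adaptive exact evaluations distinguish $\max_l\rho_l(h)\le\rho_0$ from $\max_l\rho_l(h)\ge\kappa_p\rho_0$, with error probability at most $0.05$.*

*Proof.* (i) Take $L=W/M$ if $\|W\|\le M$, and $L=0$ otherwise.

(ii) For $l=1,\dots,B$ in turn, run a walk from $0$ until it reaches $-1$. At each step evaluate a fresh copy of $W_lh$. Move up by one if its modulus exceeds $b_p\rho_0$, and down by one otherwise. Accept if all walks end within $25B$ steps in total.

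In the first case the expected total length is at most $B/0.98$, and Markov's inequality applies. In the second case some walk moves up with probability at least $0.99$. It reaches $-1$ with probability at most $1/99$. $\square$

We now use the following condition.

(AP) *$S$ is a limit, in the operator norm, of continuous finite rank operators from $F$ to $G$.*

It holds, for instance, for every compact operator into a Hilbert space, into $L_q$, or into $C([0,1]^s)$.

**Theorem 3.2.** *Let* (AP) *hold, and let $G$ embed into $L_p$ with distortion $D$, for some $0<p\le2$. Put $\kappa_0=2D\kappa_p+1$. Then a simple $(\alpha,\kappa_0\alpha)$-test exists for every $\alpha>0$, and the theoretical condition is implementable.*

*If $\alpha<\|S\|$ and $\|S-T\|\le\alpha$ for an operator $T$ of rank $d$, the test can be taken with precision*
$$\Delta=c_p\,\alpha\,d^{-1-1/p}/\|S\|.\tag{3.1}$$

*Proof.* For $\alpha\ge\|S\|$ take $L=0$. Otherwise let $E=T(F)$. By Bochner's theorem there is a random $\ell\in E^*$ with $\mathbb Ee^{i\ell(g)}=\exp(-\|Jg\|_p^p)$ for $g\in E$. Then $W=\ell\circ T$ is $p$-stable with scale $\rho(h)=\|JTh\|_p$. For $h\in K$,
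$$\|Sh\|-\alpha\le\rho(h)\le D(\|Sh\|+\alpha).$$

Let $e_1,\dots,e_d$ be an Auerbach basis of $E$. Then $\|\ell\|\le d\max_i|\ell(e_i)|$, and $\|T\|\le2\|S\|$. By the tail bound for $\theta$,
$$\|W\|\le C_pD\,d^{1+1/p}\|S\|$$
with probability at least $0.95$. Lemma 3.1 (i) with $\rho_0=2D\alpha$ gives the test and (3.1).

Now apply Theorem 3.1 with $\alpha=\varepsilon/(3\kappa_0)$, $\delta=0.05$, and $n_k=2^k$. Let $n=n(\phi,N,\bar\Delta,f)(\varepsilon/(6\kappa_0))$ be finite. With probability at least $0.95$, the method stops by the check $k=\lceil\log_2(n+2)\rceil$. It has then used $2^k+O(k\log 2k)=O(n+1)$ functionals. $\square$

The same construction bounds the cost in the sense of [9]. Assume that $\sum_ic(\Delta_i)=\infty$, and let $n_k$ be the last step at which the accumulated cost is at most $2^k$. Put
$$\mathbb C=\mathbb C(\phi,N,\bar\Delta,f)\bigl(\varepsilon/(6\kappa_0)\bigr),\qquad k=\lceil\log_2(\mathbb C+2)\rceil.$$
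Under the assumptions of Theorem 3.2, for every $f\in K$ with $\mathbb C<\infty$, the total cost is at most
$$2\,\mathbb C+4+C\,k\log(2k/\delta)\,c(\Delta)\tag{3.2}$$
with probability at least $1-\delta$. Suppose that the rank $d$ grows polynomially in $1/\alpha$ and that $c(\Delta)=\max\{0,\log_2(1/\Delta)\}$. Then (3.1) gives $c(\Delta)=O(\log(1/\varepsilon))$.

## 4. LOWER BOUNDS

We first show that a reliable method cannot avoid testing, even near one fixed element.

**Lemma 4.1.** *Let $\|f_0\|\le1/2$, $0<\alpha\le\varepsilon$, and $n\ge1$. Suppose that an $(\varepsilon,0.05)$-reliable method, given exact values, stops within $n$ evaluations with probability at least $0.95$ at every $f\in K$ with $\|S(f-f_0)\|\le\alpha$. Then $v(2\alpha,8\varepsilon)\le n$.*

*Proof.* Given $h\in K$, run the method on $f=f_0+h/2$ for at most $n$ evaluations. Accept if it has returned some $g$ with $\|g-Sf_0\|\le2\varepsilon$. If $\|Sh\|\le2\alpha$, this has probability at least $0.9$. If $\|Sh\|\ge8\varepsilon$, acceptance implies $\|Sf-g\|\ge2\varepsilon$, which has probability at most $0.05$. $\square$

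Now fix an $(\alpha,\beta)$-test with $n$ functionals, and denote its random draws by $\omega$. We may assume $n\le\dim F$, since otherwise we can read all coordinates of the input instead. Put
$$\|h\|_\alpha=\max\{\|h\|,\|Sh\|/\alpha\},\qquad Z=\{z\in F:\ \|z\|\le1/2,\ \|Sz\|\ge2\beta\}.$$

Choose elements $u_j$ with dense linear span in $F$ and $\sum_j\|u_j\|<\infty$. Then $\sum_jL(u_j)L'(u_j)$ is an inner product on $F^*$. We may assume that the functionals of the test are always orthonormal for it. To arrange this, replace each functional by its normalized component orthogonal to those already evaluated. If this component vanishes, do the same with the first member of a fixed independent $n$-tuple that is not in their span. These choices are measurable, and the original values can be computed from the new ones.

For $y\in\mathbb R^n$ we thus have functionals $L_i=L_i(\omega,y_1,\dots,y_{i-1})$ and an operator
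$$A=A(\omega,y):F\to\ell_2^n,\qquad Ah=(L_1h,\dots,L_nh).$$
For a finite family $X$ of elements of $F$, define
$$g_X=\sum_j\xi_ju_j+\sum_{w\in X}\xi_ww,\qquad Q_X=I+\sum_{w\in X}(Aw)(Aw)^T,\qquad |h|_X^2=\langle Ah,Q_X^{-1}Ah\rangle.$$
Here the $\xi$'s are independent standard Gaussian variables, independent of $\omega$. Both $Q_X$ and $|h|_X$ are functions of $(\omega,y)$. We denote by $\gamma_Q$ the centered Gaussian density with covariance $Q$.

**Lemma 4.2.** (i) *For fixed $\omega$, $h$, and $X$, the data obtained from the input $h+g_X$ have the density $y\mapsto\gamma_{Q_X}(y-Ah)$.*

(ii) *There is $M\ge2n$ such that, for every $h\in K$, the run on $h+g_\emptyset$ satisfies $\mathbb P(\|A\|>M)\le0.1$.*

(iii) *Let $X$ be random and independent of $\omega$, with the $\xi$'s drawn independently given $X$. Suppose that $\mathbb P(\|g_X\|_\alpha\le1/2)\ge0.96$. Then the run on $g_X$ satisfies $\mathbb P(|z|_X>1)\ge0.62$ for every $z\in Z$.*

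*Proof.* (i) Let first $X=\emptyset$. The numbers $L_i(g_\emptyset)$ are the coordinates of the sequence $(\xi_j)$ along orthonormal vectors of $\ell_2$. Each of these vectors is determined by the preceding coordinates. By induction, given the first $i-1$ coordinates, the component of $(\xi_j)$ orthogonal to the first $i-1$ vectors is still standard Gaussian. So the conditional law of $y_i$, given $y_1,\dots,y_{i-1}$, is normal with mean $L_ih$ and variance one. The joint density is therefore $\gamma_I(y-Ah)$.

For general $X$, replace $h$ by $h+\sum_w\xi_ww$ and average over the $\xi_w$ with $y$ fixed. Since $A$ is then fixed too, this is an ordinary convolution of Gaussian laws. It gives $\gamma_{Q_X}(y-Ah)$.

(ii) We choose numbers $M_1,\dots,M_n$ successively. Let $E_i$ be the event that $\|L_j\|\le M_j$ for all $j<i$ and $\|L_i\|>M_i$. It depends only on $\omega,y_1,\dots,y_{i-1}$. On $E_i$, the density of $(y_1,\dots,y_{i-1})$ is at most
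$$\prod_{j<i}\ \sup_{|b|\le M_j}\gamma_1(y_j-b).$$
This function is integrable and does not depend on $h\in K$. Since $\|L_i\|$ is finite everywhere, dominated convergence gives an $M_i$ with $\mathbb P(E_i)\le0.1/n$ for all $h\in K$. Take $M=2n+\sum_iM_i$.

(iii) If $\|g_X\|_\alpha\le1/2$, then $g_X\pm z\in K$ and $\|S(g_X\pm z)\|\ge\beta$. Hence the test accepts $g_X$ with probability at least $0.86$, and it accepts each of $g_X\pm z$ with probability at most $0.14$. Since $\cosh\ge1$,
$$\gamma_{Q_X}(y-Az)+\gamma_{Q_X}(y+Az)\ge2e^{-|z|_X^2/2}\,\gamma_{Q_X}(y).$$
Integrate this over the set of accepted pairs $(\omega,y)$, and then over $X$. By (i), the run on $g_X$ satisfies
$$\mathbb E\bigl[\mathbf 1_{\rm accept}\,e^{-|z|_X^2/2}\bigr]\le0.14.$$
Thus $\mathbb P(|z|_X>1)\ge0.86-0.14\sqrt e>0.62$. $\square$

We can now prove the main estimate. It does not use (AP).

**Theorem 4.1.** *Let $v(\alpha,\beta)\le n$.*

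(i) *For every $0<p<1$ there is a probability measure $\lambda$ on a ball of $F^*$ such that $\rho(h)=\bigl(\int|Lh|^p\,d\lambda(L)\bigr)^{1/p}$ satisfies*
$$\rho(h)\le C_p\,n\,\|h\|_\alpha\quad(h\in F),\qquad\rho(z)\ge1\quad(z\in Z).\tag{4.1}$$
*The constant $C_p\ge1$ depends only on $p$.*

(ii) *There is a simple $(\alpha,Cn\beta)$-test, where $C$ is an absolute constant.*

*Proof.* (i) Choose the $u_j$ so that $\sum_j\|u_j\|_\alpha\le0.01$, and take $M$ from Lemma 4.2 (ii). Let $\mu$ be a finitely supported probability measure on $Y=\{x:\|x\|_\alpha\le1\}$. We first obtain the upper bound on the average with respect to $\mu$. Note that $M$ does not depend on $\mu$.

Let $X$ consist of the elements $tx$, where $(t,x)$ runs through a Poisson process on $[1/M,1/n]\times Y$ with the finite intensity
$$a\,t^{-1-p}\,dt\,d\mu(x),\qquad a=0.01\,(1-p)\,n^{1-p}.$$
Then
$$\mathbb E\|g_X-g_\emptyset\|_\alpha\le a\int_0^{1/n}t^{-p}\,dt=0.01,\qquad\mathbb E\|g_X\|_\alpha\le0.02.$$
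So Lemma 4.2 (iii) applies, and $g_X-g_\emptyset\in K$ with probability at least $0.99$. From now on, $\mathbb P$ and $\mathbb E$ refer to the run on $g_X$, including the choice of $X$. Lemma 4.2 (ii) gives $\mathbb P(\|A\|>M)\le0.11$. Consequently,
$$\mathbb P\bigl(\|A\|\le M,\ |z|_X>1\bigr)\ge1/2\qquad(z\in Z).\tag{4.2}$$

For the upper bound we start from the identity
$$\sum_{w\in X}|w|_X^2=\operatorname{tr}\bigl(Q_X^{-1}(Q_X-I)\bigr)\le n.\tag{4.3}$$
Let $X+w$ denote the family $X$ with $w$ added, and put $u=|w|_X^2$. The rank one update formulas give
$$|w|_{X+w}^2=\frac u{1+u},\qquad\det Q_{X+w}=(1+u)\det Q_X,\qquad Q_{X+w}^{-1}\le Q_X^{-1}.$$
Hence, for every $(\omega,y)$,
$$|w|_{X+w}^2\,\gamma_{Q_{X+w}}(y)\ge\frac u{(1+u)^{3/2}}\,\gamma_{Q_X}(y).\tag{4.4}$$
This pointwise inequality lets us compare the runs with and without $w$, although they may choose entirely different functionals.

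The Mecke formula [12, Theorem 4.1] states that a Poisson process $X$ with intensity $\nu$ satisfies
$$\mathbb E\sum_{w\in X}\Phi(w,X)=\int\mathbb E\,\Phi(w,X+w)\,d\nu(w)$$
for every measurable $\Phi\ge0$. We apply it to
$$\Phi(w,X)=\mathbb E_\omega\int_{\mathbb R^n}|w|_X^2\,\gamma_{Q_X}(y)\,dy.$$
By Lemma 4.2 (i), (4.3), and (4.4),
$$n\ge a\int_Y\mathbb E\int_{1/M}^{1/n}\frac{t^2|x|_X^2}{(1+t^2|x|_X^2)^{3/2}}\,\frac{dt}{t^{1+p}}\,d\mu(x).\tag{4.5}$$

Suppose that $b=|x|_X$ lies in $[2n,M]$. Then the range of $t$ contains $[1/b,2/b]$, and on this interval the first fraction is at least $1/3$. So the inner integral is at least $b^p/12$. Moreover, $|x|_X\le M$ whenever $\|A\|\le M$, because $Q_X\ge I$ and $Y\subset K$. Thus (4.5) yields
$$\int_Y\mathbb E\bigl[\mathbf 1_{\|A\|\le M}\,|x|_X^p\bigr]\,d\mu(x)\le(2n)^p+\frac{12n}a\le\frac{1202\,n^p}{1-p}.\tag{4.6}$$

Take a vector $\zeta$ of $n$ independent random signs, independent of the run, and define the random functional
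$$Lh=\mathbf 1_{\|A\|\le M}\,\langle\zeta,Q_X^{-1/2}Ah\rangle.$$
Then $\|L\|\le\sqrt n\,M$. On the event $\|A\|\le M$ we have $\mathbb E_\zeta|Lh|^2=|h|_X^2$ and $\mathbb E_\zeta|Lh|^4\le3|h|_X^4$. On this event, therefore, $\mathbb E_\zeta|Lh|^p\le|h|_X^p$, and the Paley–Zygmund inequality gives $\mathbb P_\zeta(|Lh|\ge|h|_X/2)\ge3/16$. By (4.2) and (4.6), the law $\lambda_\mu$ of $L$ satisfies
$$\int|Lz|^p\,d\lambda_\mu\ge\frac3{64}\quad(z\in Z),\qquad\iint|Lx|^p\,d\lambda_\mu\,d\mu(x)\le\frac{1202\,n^p}{1-p}.\tag{4.7}$$

It remains to remove the dependence on $\mu$. The ball of radius $\sqrt n\,M$ in $F^*$ is compact and metrizable in the weak\* topology. The probability measures on it that satisfy the first condition in (4.7) form a nonempty compact convex set. The double integral in (4.7) is affine in each of the two measures, and continuous in the measure on $F^*$. By the minimax theorem [4], the minimum over this set and the supremum over $\mu$ can be interchanged. So one measure satisfies (4.7) for all $\mu$, and in particular for all point masses on $Y$. Multiplying the functionals by $(64/3)^{1/p}$ gives (4.1).

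(ii) Take $p=1/2$, and let $L^{(1)},L^{(2)},\dots$ be independent with law $\lambda$. The series
$$W=c_p^{-1}\sum_j\zeta_j\Gamma_j^{-2}L^{(j)}$$
converges absolutely in $F^*$ almost surely, since the $L^{(j)}$ are bounded and $\Gamma_j/j\to1$. By the LePage representation, $W$ is $p$-stable with scale $\rho$.

Put $\rho_0=C_pn$ and $t=\kappa_p\rho_0\ge2$, and let $h\in K$. If $\|Sh\|\le\alpha$, then $\rho(h)\le\rho_0$. If $\|Sh\|\ge2t\beta$, then $h/t\in Z$, so that $\rho(h)\ge\kappa_p\rho_0$. Lemma 3.1 (i) completes the proof. $\square$

As the accuracy tends to zero, the norm of $F$ drops out of (4.1), and only the geometry of the range remains.

**Theorem 4.2.** *Let $\kappa>1$, and suppose that $v(\varepsilon/\kappa,\varepsilon)\le n$ for a sequence of $\varepsilon$ tending to zero. Then, for every $0<p<1$, the space $S(F)$ with the norm of $G$ embeds into $L_p$ with distortion at most $C_p\kappa n$.*

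*Proof.* Fix $p'\in(p,1)$. For each $\varepsilon$ in the sequence, apply Theorem 4.1 (i) with exponent $p'$. Let $\rho_\varepsilon$ be $\varepsilon$ times the resulting function. Then
$$\rho_\varepsilon(h)\le C_{p'}\,n\max\{\varepsilon\|h\|,\kappa\|Sh\|\}.$$
If $Sh\ne0$ and $\varepsilon$ is small, then $2\varepsilon h/\|Sh\|\in Z$, and so $\rho_\varepsilon(h)\ge\|Sh\|/2$. The pointwise limit $\rho$ along a free ultrafilter is therefore homogeneous and satisfies
$$\tfrac12\|Sh\|\le\rho(h)\le C_{p'}\kappa n\|Sh\|.\tag{4.8}$$

The function $\exp(-\rho^{p'})$ is positive definite, as a pointwise limit of such functions, and it is continuous at zero. Apply Bochner's theorem on finite-dimensional subspaces and Kolmogorov's extension theorem on a Hamel basis. This gives a linear map $h\mapsto Vh$ into random variables such that $Vh$ has the law of $\rho(h)\theta$, where $\theta$ is $p'$-stable. Since $p<p'$, we have $\|Vh\|_p=\|\theta\|_p\,\rho(h)<\infty$. By (4.8), the map $Sh\mapsto Vh$ is well defined, and a multiple of it is the required embedding. $\square$

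Combining these results, we obtain the characterization.

**Theorem 4.3.** *The following conditions are equivalent.*

(a) *The theoretical stopping condition is implementable for $S$.*

(b) *$\sup_{\varepsilon>0}v(\varepsilon/\kappa,\varepsilon)<\infty$ for some $\kappa>1$.*

(c) *For some $\kappa>1$, a simple $(\varepsilon/\kappa,\varepsilon)$-test exists for every $\varepsilon>0$.*

*If $S$ has dense range and satisfies* (AP)*, they are also equivalent to*

(d) *$G$ embeds into $L_p$ for some, or equivalently for every, $p\in(0,1)$.*

*Proof.* Assume (a), and take $\phi_n=0$ for all $n$. Then $n(\phi,N,\bar\Delta,f)(\varepsilon/\kappa)=0$ whenever $\|Sf\|\le\varepsilon/\kappa$. Lemma 4.1 with $f_0=0$ bounds $v(2\varepsilon/\kappa,8\varepsilon)$ independently of $\varepsilon$, which is (b). Theorem 4.1 (ii) shows that (b) implies (c). Theorem 3.1 with $n_k=2^k$ shows that (c) implies (a), as in the proof of Theorem 3.2.

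By Theorem 4.2, (b) gives an embedding of $S(F)$ for every $p<1$. If $S(F)$ is dense, the embedding extends to $G$. Conversely, under (AP), an embedding for one $p$ gives (c) by Theorem 3.2. $\square$

Some assumption such as (AP) is needed in the last implication. The identity of $\ell_2$ has no simple $(\alpha,\beta)$-test with $\beta\le1$, because every continuous functional tends to zero on an orthonormal sequence.

By Theorem 3.2, the theoretical condition is implementable for every compact operator into a Hilbert space or into $L_q$, $1\le q\le2$. On the other hand, normed subspaces of $L_p$, $p\le2$, have cotype 2. Hence it is not implementable for any operator with dense range in $L_q([0,1]^s)$, $2<q<\infty$, or in $C([0,1]^s)$. We now determine how large the obstruction is for the function class considered in [9].

**Example.** Let $F=C^r([0,1]^s)$, $r,s\ge1$, normed by the largest uniform norm of the derivatives of order at most $r$. Let $S$ be the embedding into $L_q([0,1]^s)$, or into $C([0,1]^s)$ if $q=\infty$. It is classical that the diameter criterion needs $\Theta(\varepsilon^{-s/r})$ functionals for every $q\ge1$. We show that, for each sufficiently large fixed $\kappa$, as $\varepsilon\to0^+$,
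$$v(\varepsilon/\kappa,\varepsilon)=\begin{cases}1,&1\le q\le2,\\[2pt] \Theta\bigl(\varepsilon^{-s(q-2)/(rq+s)}\bigr),&2<q<\infty,\end{cases}\tag{4.9}$$
while for $q=\infty$
$$\frac{c\,\varepsilon^{-s/r}}{\log(1/\varepsilon)}\le v(\varepsilon/\kappa,\varepsilon)\le C\varepsilon^{-s/r}.\tag{4.10}$$
Constants may depend on $r,s,q$, and in the lower bounds also on $\kappa$. The hard inputs and the random weights below are modeled on those used for sketches of $\ell_q$-norms in [3] and [1], respectively.

The case $q\le2$ follows from Theorem 3.2. Let $q>2$, and put
$$m=\lfloor c_0\,\varepsilon^{-1/(r+s/q)}\rfloor,\qquad d=m^s,$$
with a small constant $c_0>0$. For $q<\infty$, the order claimed in (4.9) is $d^{1-2/q}$.

*Lower bounds.* Fix a nonzero smooth function $\psi$ supported inside the unit cube. Let $\psi_1,\dots,\psi_d$ be its copies, of the same height, on the cells of side $1/m$. For $b\in\mathbb R^d$,
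$$\Bigl\|\sum_jb_j\psi_j\Bigr\|_F\le Cm^r\|b\|_\infty,\qquad\Bigl\|\sum_jb_j\psi_j\Bigr\|_q=\|\psi\|_q\,d^{-1/q}\|b\|_q.$$
Let $H=2\varepsilon d^{1/q}/\|\psi\|_q$. With $\alpha=\varepsilon/\kappa$ and $\beta=\varepsilon$, each $z_j=H\psi_j$ belongs to $Z$ if $c_0$ is small.

Restrict a test with $n$ functionals to the span of the $\psi_j$. We may assume $n\le d$. Use Lemma 4.2 on this space, with $X=\emptyset$ and $u_j=\tau\psi_j$, where
$$\tau=\frac{c_1\varepsilon}\kappa\quad(q<\infty),\qquad\tau=\frac{c_1\varepsilon}{\kappa\sqrt{\log2d}}\quad(q=\infty).$$
Since $\mathbb E\max_j|\xi_j|\le C\sqrt{\log2d}$ and $m^r\varepsilon\le Cd^{-1/q}$, a small $c_1$ ensures $\mathbb E\|g_\emptyset\|_\alpha\le0.02$. Orthonormality of the functionals gives $\sum_j|u_j|_\emptyset^2=n$. By Lemma 4.2 (iii),
$$0.62\,d\le\sum_j\mathbb E|z_j|_\emptyset^2=nH^2/\tau^2.$$
This proves both lower bounds.

*Upper bounds.* For $q=\infty$, recover $h$ within $\varepsilon/4$ from $O(\varepsilon^{-s/r})$ function values. Let now $2<q<\infty$. Taylor expansion on each cell and the equivalence of norms on polynomials give
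$$\|h\|_\infty\le C\bigl(d^{1/q}\|h\|_q+m^{-r}\bigr)\qquad(h\in K).$$
So there is $C_1\ge1$ such that $\|h\|_\infty^q\le C_1d\,\|h\|_q^q$ whenever $h\in K$ and $\|h\|_q\ge\varepsilon$.

Take $B=\lceil5C_1d^{1-2/q}\rceil$ groups of $k=\lceil d^{2/q}\rceil$ indices each. For every index $i$, draw independently a uniform point $t_i\in[0,1]^s$ and a uniform number $\eta_i\in(0,1)$. Put
$$w_i(h)=(d\eta_i)^{-1/q}h(t_i),\qquad\rho_l(h)=\Bigl(\sum_{i\text{ in group }l}w_i(h)^2\Bigr)^{1/2}.$$
Given these draws, $\rho_l$ is the scale of a Gaussian combination of the functionals $w_i$. For $h\ne0$ and $t>0$,
$$\mathbb P\bigl(|w_i(h)|\ge t\|h\|_q\bigr)=\int\min\Bigl\{1,\frac{|h(x)|^q}{d\,t^q\|h\|_q^q}\Bigr\}\,dx.\tag{4.11}$$

If $h\in K$ and $\|h\|_q\ge\varepsilon$, then (4.11) is at least $1/(C_1d)$ for $t=1$. Since $Bk\ge5C_1d$, we get $\max_l\rho_l(h)\ge\varepsilon$ with probability at least $1-e^{-5}>0.99$.

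In the other direction, (4.11) shows that $|w_i(h)|$ is stochastically dominated by $\|h\|_q(d\eta_i)^{-1/q}$. Hence $\rho_l(h)^2$ is stochastically dominated by $2\|h\|_q^2\,k^{-1}\sum_{i\le k}U_i$, where the $U_i$ are independent and $\mathbb P(U_i>t)=t^{-a}$ for $t\ge1$, with $a=q/2>1$.

Fix $1<b<\min\{a,2\}$, and choose $\nu>\max\{a,2\}$ with $(b-1)\nu/2\ge a-1$. For $T\ge1$, the variables $\bar U_i=\min\{U_i,Tk\}$ satisfy $\mathbb E\bar U_i^\nu\le C(Tk)^{\nu-a}$ and $\mathbb E\bar U_i^2\le C(Tk)^{2-b}$. Rosenthal's inequality bounds the $\nu$th central absolute moment of their sum by $C\bigl(k\,\mathbb E\bar U_1^\nu+(k\,\mathbb E\bar U_1^2)^{\nu/2}\bigr)$. Together with $\mathbb P(\max_iU_i>Tk)\le T^{-a}k^{1-a}$, this gives
$$\mathbb P\Bigl(\sum_{i\le k}U_i>(T+\mathbb EU_1)k\Bigr)\le C\bigl(T^{-a}+T^{-b\nu/2}\bigr)k^{1-a}.$$
Since $Bk^{1-a}\le6C_1$, a large constant $T$ yields $\max_l\rho_l(h)\le C_2\|h\|_q$ with probability at least $0.99$.

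For $\kappa\ge C_2\kappa_2$, Lemma 3.1 (ii) with $p=2$ and $\rho_0=C_2\varepsilon/\kappa$ now gives a test with $25B=O(d^{1-2/q})$ functionals. This proves (4.9) and (4.10).

By Theorem 3.1 and Lemma 4.1, these numbers describe the price of reliable termination. For $q=2$ and orthogonal projection onto polynomials, a function analytic on the closed cube is approximated with $O(\log^s(1/\varepsilon))$ functionals, while the guarantee holds on the whole ball of $C^r$. For $q=\infty$, take any $f_0$ with $\|f_0\|\le1/2$. Every reliable method needs, up to a logarithm, as many functionals as the diameter criterion at some $f\in K$ within uniform distance $\varepsilon/\kappa$ of $f_0$. $\square$

*Remark.* The factor $n$ in Theorem 4.1 (ii) cannot be improved. Let $S$ be the identity on $m\times m$ matrices with the norm $\|h\|=\max_i\sum_j|h_{ij}|$. Lemma 3.1 (ii) with $p=1$ gives $v(\alpha,\kappa_1\alpha)\le25m$ for every $\alpha>0$. We show that $v(\alpha,\beta)=1$ and $\beta\le1/4$ force $\beta\ge c\,m\alpha$, with an absolute $c>0$.

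Theorem 4.1 (i), with $n=1$ and $p=1/2$, gives a measure $\lambda$ such that
$$\|h\|/(2\beta)\le\rho(h)\le C\|h\|/\alpha.\tag{4.12}$$
We use an inequality of Kwapień–Schütt type [11]. If $a_{ij}\ge0$ and $j(1),\dots,j(m)$ are independent and uniform on $\{1,\dots,m\}$, then
$$\frac1m\sum_i\Bigl(\sum_ja_{ij}\Bigr)^{1/4}\le2\,\mathbb E\Bigl(\sum_ia_{i,j(i)}\Bigr)^{1/4}.\tag{4.13}$$
Since $x^{1/4}=c\int_0^\infty(1-e^{-tx})t^{-5/4}\,dt$, it suffices to prove this with $1-e^{-tx}$ in place of $x^{1/4}$. Put $b=m^{-1}\sum_{i,j}(1-e^{-ta_{ij}})$. The left side is then at most $\min\{1,b\}$, and the expectation on the right is at least $1-e^{-b}\ge\frac12\min\{1,b\}$.

Let $e_{ij}$ be the matrix units. Apply (4.13) to $a_{ij}=L(e_{ij})^2$, use Khintchine's inequality on both sides, and integrate with respect to $\lambda$. With random signs $\zeta$, we obtain
$$\frac1m\sum_i\mathbb E\,\rho\Bigl(\sum_j\zeta_je_{ij}\Bigr)^{1/2}\le C\,\mathbb E\,\rho\Bigl(\sum_i\zeta_ie_{i,j(i)}\Bigr)^{1/2}.$$
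The matrices on the left have norm $m$, and those on the right have norm one. By (4.12), $\beta\ge c\,m\alpha$. $\square$
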